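\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}

\title{Maxent-Normality of the Kikuchi Entropy Is a Matching Condition for Triples and Undecidable in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Belief Propagation replaces the entropy of a graphical model by a Kikuchi entropy, which is a signed sum of entropies of regions. Yedidia, Freeman and Weiss call a choice of regions \emph{maxent-normal} when this sum is largest at uniform beliefs. Without this property, the approximation is wrong even for independent uniform variables. Sufficient conditions are known, but a characterization has remained open. We show that for clusters of at most three variables, and for all loop region graphs, maxent-normality holds exactly when the loops can be matched to distinct edges. For clusters of four variables, the property is coNP-hard on the binary alphabet, and it is undecidable whether uniform beliefs are the only maximizer on every alphabet. For unrestricted clusters, we reduce the validity of linear information inequalities to maxent-normality on every alphabet, which is therefore undecidable.
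\end{abstract}

\section{Introduction}

Variational inference computes approximate marginals of a graphical model by minimizing a free energy. In the cluster variation method \cite{kikuchi}, one chooses clusters of variables, closes them under intersection, and combines the entropies of the resulting regions by M\"obius inversion. Generalized Belief Propagation searches for the critical points of this free energy \cite{yfw}. Its accuracy depends strongly on the clusters, and enlarging them can make it worse.

Yedidia, Freeman and Weiss \cite{yfw} proposed a basic test for a choice of regions, called maxent-normality: the approximate entropy should be largest when all beliefs are uniform. They proved it for Bethe approximations and for plaquettes of the square lattice, and showed that it fails for the family of all triples of six variables. Welling, Minka and Teh \cite{wmt} introduced a stronger property, non-singularity, together with reduction rules that certify it. Gelfand and Welling \cite{gw} showed that fundamental cycle bases are non-singular, and maxent-normality is a design requirement of the triplet construction of \cite{lnf}. Concavity of the approximate entropy is another sufficient condition \cite{pa,heskes,lw}. To our knowledge, no necessary and sufficient condition was known, even for clusters of three variables, and the complexity of the test had not been determined.

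In this article, we give such a condition for clusters of three variables and for loop region graphs, and we compute the maximum of their approximate entropy exactly. We then show that the test is intractable for clusters of four variables, and that no algorithm recognizes the cluster families that pass it on every alphabet. The negative results rest on one construction: a complex which, once glued to a list of pairs of sets of variables, can lower the free energy by the smallest of their mutual informations, and never by more. The results are collected in Theorem~\ref{main}.

\section{The Kikuchi Entropy and Maxent-Normality}

\subsection{Region posets and beliefs}

Let $V$ be a finite set of variables with values in $[q]=\{1,\dots,q\}$, where $q\ge2$. A \emph{region poset} is a finite poset $\A$ with an order preserving map $a\mapsto V_a\subseteq V$. Its counting numbers are defined by $\sum_{b\ge a}c(b)=1$ for all $a\in\A$. A family of \emph{beliefs} $Q$ consists of a distribution $Q_a$ on $[q]^{V_a}$ for each $a$, such that $Q_a$ is a marginal of $Q_b$ whenever $a\le b$. Zero probabilities are allowed, and beliefs need not come from a distribution on $[q]^V$. The \emph{Kikuchi entropy} is $\sum_a c(a)H(Q_a)$, where $H$ is the Shannon entropy.

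For sets of variables inside one region, we write $H(A)$ and $I(A;B\mid C)$ for entropy and conditional mutual information under the belief of that region. Unions are written by juxtaposition. We set
\[
D(A)=|A|\ln q-H(A)\ \ge0,\qquad F_\A(Q)=\sum_{a\in\A}c(a)\bigl(|V_a|\ln q-H(Q_a)\bigr).
\]
Thus $F_\A$ is the Kikuchi free energy of the model without interactions, shifted so that it vanishes at uniform beliefs.

\begin{defn}[Maxent-normality \cite{yfw}]
The poset $\A$ is \emph{maxent-normal at $q$} if $F_\A(Q)\ge0$ for all beliefs $Q$ on the alphabet $[q]$. We call it \emph{strictly} maxent-normal at $q$ if, in addition, equality holds only at uniform beliefs.
\end{defn}

The definition in \cite{yfw} also requires the approximation to be valid, that is, to count each variable and factor once. This is automatic for the two families of posets considered below.

\subsection{Cluster variation posets and simplicial complexes}

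A family of clusters generates a simplicial complex $K$, whose faces are the subsets of the clusters. The cluster variation poset $\A(K)$ consists of the nonempty intersections of maximal faces, ordered by inclusion. We write $F_K$ for $F_{\A(K)}$, and call $K$ maxent-normal when $\A(K)$ is. The \emph{width} of $K$ is the largest cardinality of a face.

The poset of nonempty faces retracts onto $\A(K)$ along a Galois connection, and the next proposition uses this to write $F_K$ as a sum over faces. The M\"obius calculus is that of Rota \cite{rota}. For posets with chains of length at most one, invariance of the free energy under retractions of this kind is proved in \cite{spb}.

\begin{prop}\label{faces}
Beliefs on $\A(K)$ are in bijection with consistent families of distributions on the faces of $K$. With $d(\sigma)=\sum_{\tau\subseteq\sigma}(-1)^{|\sigma\setminus\tau|}D(\tau)$, one has $F_K=\sum_{\sigma\in K}d(\sigma)$. In particular,
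\begin{equation}\label{glue}
F_{K\cup L}=F_K+F_L-F_{K\cap L}.
\end{equation}
\end{prop}

\begin{proof}
For a nonempty face $\sigma$, let $\bar\sigma$ be the intersection of the maximal faces containing it. For $a\in\A(K)$, we have $\sigma\subseteq a$ if and only if $\bar\sigma\subseteq a$. Hence all regions containing $\sigma$ induce the same marginal on it, which gives the bijection. Moreover $\sum_{a\supseteq\sigma}c(a)=\sum_{a\ge\bar\sigma}c(a)=1$. Substituting $D(a)=\sum_{\sigma\subseteq a}d(\sigma)$ into $F_K$ gives the formula.
\end{proof}

For faces of size at most three,
\begin{equation}\label{small}
d(i)=D(i),\qquad d(ij)=I(i;j),\qquad -d(ijk)=I(i;j)-I(i;j\mid k).
\end{equation}
We will sometimes replace the vertices of a complex by disjoint \emph{blocks} of variables. Grouping the faces according to the blocks they meet shows, by M\"obius inversion, that the formula for $F_K$ and \eqref{small} remain true with each block treated as one variable.

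For example, the \emph{cone} with apex block $h$ over a graph with vertex set $Y$ is generated by the sets $hy$ for $y\in Y$ and $hyy'$ for edges $yy'$. Its free energy is
\begin{equation}\label{cone}
D(h)+\sum_{y\in Y}\bigl(D(y)+I(y;h)\bigr)+\sum_{\text{edges }yy'}I(y;y'\mid h).
\end{equation}

\subsection{The special case of loop graphs}

A \emph{loop graph} \cite{wmt} is a simple graph with a chosen set of simple cycles, called loops. Its regions are the vertices, the edges and the loops, ordered by incidence. Write $I_e=I(i;j)$ for $e=ij$. For a loop $C$, set
\[
J_C=\sum_{e\in C}I_e+\sum_{i\in C}D(i)-D(C).
\]
The counting numbers are $c(C)=1$, $c(e)=1-n_e$ and $c(i)=1-\deg i+n_i$, where $n_e$ and $n_i$ count the loops through $e$ and $i$. Comparing coefficients gives
\begin{equation}\label{loopF}
F_\A=\sum_iD(i)+\sum_eI_e-\sum_CJ_C .
\end{equation}
For a triangle, $J_C=-d(C)$. So, by Proposition~\ref{faces}, a complex of width at most three has the same beliefs and the same free energy as the loop graph whose loops are its triangles.

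For a set $G$ of edges, let $\ell(G)$ be the number of loops all of whose edges are in $G$.

\begin{prop}\label{loops}
For every loop graph and every $q\ge2$,
\[
\min_Q F_\A(Q)=\min_G\bigl(|G|-\ell(G)\bigr)\ln q ,
\]
where $G$ may be empty. The loop graph is strictly maxent-normal at $q$ if and only if $\ell(G)<|G|$ for every nonempty $G$.
\end{prop}

\begin{proof}
Let $e$ be an edge of a loop $C$, and list the vertices $i_1,\dots,i_m$ along the path $C\setminus e$. The chain rule gives
\[
D(C)-\sum_{i\in C}D(i)=\sum_{j=2}^mI(i_j;i_1\cdots i_{j-1})\ge\sum_{e'\in C\setminus e}I_{e'} .
\]
Hence $s_C:=\min_{e\in C}I_e-J_C$ is nonnegative. With $G_t=\{e:I_e>t\}$,
\begin{equation}\label{layer}
\sum_eI_e-\sum_CJ_C=\sum_Cs_C+\int_0^\infty\bigl(|G_t|-\ell(G_t)\bigr)\,dt .
\end{equation}
Since $G_t$ is empty for $t\ge\ln q$, this proves the lower bound on $F_\A$. Suppose that $\ell(G)<|G|$ for all nonempty $G$. Then $F_\A=0$ forces every $D(i)$, $I_e$ and $s_C$ to vanish. So every $D(C)$ vanishes as well, and the beliefs are uniform.

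Conversely, take any $G$. As long as some loop has exactly one edge outside $G$, add that edge to $G$; this does not increase $|G|-\ell(G)$. Now give each region the uniform distribution on the configurations that are constant along each of its own edges lying in $G$. A loop that is not contained in $G$ is cut into at least two arcs, and each of its edges outside $G$ joins two different arcs. The endpoints of such an edge are therefore independent, so the beliefs are consistent.

For these beliefs $D(i)=0$, while $I_e=\ln q$ for $e\in G$ and $J_C=\ln q$ for $C\subseteq G$. All other $I_e$ and $J_C$ vanish. Thus $F_\A=(|G|-\ell(G))\ln q$. The beliefs are not uniform if $G$ is nonempty, which proves both remaining claims.
\end{proof}

\section{Background on entropy functions}

Write $W_S=(W_i)_{i\in S}$. A \emph{regular system} consists of a variable $h$ uniform on $[q]$ and of functions $W_1,\dots,W_n$ of $h$, such that each $W_S$ is uniform on its range. The size $k_S$ of that range divides $q$.

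\subsection{Linear information inequalities}

An integer vector $\lambda=(\lambda_S)_{\emptyset\ne S\subseteq[n]}$ is \emph{valid} if $\sum_S\lambda_SH(W_S)\ge0$ for all finitely valued random variables $W_1,\dots,W_n$. We use three results from the literature.

\begin{prop}[Chan \cite{chan}]\label{chan}
If $\lambda$ is valid, then the numbers $r_i=\sum_{S\ni i}\lambda_S$ are nonnegative, and all finitely valued random variables satisfy
$\sum_S\lambda_SH(W_S)\ge\sum_ir_iH(W_i\mid W_{[n]\setminus i})$.
\end{prop}

\begin{prop}[Chan and Yeung \cite{cy}]\label{cy}
If $\lambda$ is not valid, then it is violated by the cosets $W_i=hG_i$, for some subgroups $G_i$ of a finite group and a uniform element $h$ of that group. In particular, it is violated by a regular system.
\end{prop}

\begin{prop}[Theorem 2 of \cite{iip1}; see also Section 6.6 of \cite{iip2}]\label{iip}
No algorithm decides, given $n$ and $\lambda$, whether $\lambda$ is valid.
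\end{prop}

\subsection{Entropic matroids}

A matroid on $[n]$ with rank function $\rho$ is \emph{entropic} if there are discrete random variables and a real number $u>0$ such that $H(W_S)=u\rho(S)$ for all $S$.

\begin{prop}[K\"uhne and Yashfe, Theorem 1.2 of \cite{ky}]\label{ky}
No algorithm decides whether a given matroid is entropic.
\end{prop}

Deleting a matroid loop, one of two parallel elements, or a coloop does not affect the answer. Indeed, such an element can be restored as a constant, as a copy, or as an independent variable of entropy $u$. So the problem remains undecidable for \emph{reduced} matroids, meaning nonempty simple matroids without coloops.

\begin{lem}[Mat\'u\v{s} \cite{matus}]\label{matus}
A reduced entropic matroid is represented by a regular system with $h=W_{[n]}$ and $k_S=k^{\rho(S)}$, for some integer $k\ge2$.
\end{lem}

\begin{proof}
Each element $i$ lies in a circuit $C$ of size at least three; let $j\in C\setminus i$. The variables indexed by $C\setminus i$ are independent and determine $W_i$, and likewise for $j$. So, on the support, $P(w_C)=\prod_{l\in C\setminus i}P(w_l)=\prod_{l\in C\setminus j}P(w_l)$, which gives $P(w_i)=P(w_j)$. Since $W_i$ and $W_j$ are independent, every pair of their values occurs. Hence $W_i$ is uniform on $k=e^u$ values. Finally, $W_S$ is determined by the independent variables indexed by a basis of $S$.
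\end{proof}

\section{The Free Energy under Gluing}

A \emph{port} of a complex is a pair $(A;B)$ of disjoint nonempty sets whose union is a face. Given beliefs, a \emph{common part} of the port is a random variable $W$ that is almost surely a function of $A$ and a function of $B$, and satisfies $H(W)=I(A;B)$. The last condition says that $A$ and $B$ are independent given $W$. The port is \emph{$k$-clean} if it has a common part that is uniform on $k$ values.

\subsection{Under the gluing of a wire}

\begin{defn}[Wire]
The \emph{wire} on five disjoint blocks $(a,b,x,y,z)$ is the complex generated by the nine unions of three blocks other than $abz$.
\end{defn}

The free energy of a wire is $D(a)+D(b)+D(x)+D(y)+D(z)+\omega$, where $\omega=\sum_eI_e-\sum_CJ_C$, with sums over the ten pairs and the nine triples of blocks. By \eqref{glue}, gluing a wire to a port $(a;b)$, with new variables $x,y,z$, adds
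\begin{equation}\label{onewire}
D(x)+D(y)+D(z)+\omega-I(a;b)
\end{equation}
to the free energy.

\begin{lem}\label{wire}
The following hold for all beliefs on a wire.
\begin{enumerate}
\item $\omega\ge I_e$ for each of the ten pairs $e$.
\item In each of the nine triples, the mutual information of any two blocks given the third is at most $2\omega-I(a;b)-I(x;y)$.
\item If $\omega=I(a;b)=I(x;y)$, then $(a;b)$ has a common part.
\end{enumerate}
\end{lem}

\begin{proof}
A subgraph of $K_5$ with $2,3,\dots,9$ edges has at most $0,1,1,2,4,4,5,7$ triangles, respectively. So $|G|-\ell(G)\ge2$ when $2\le|G|\le9$, while $|G|-\ell(G)=1$ when $|G|$ is $1$ or $10$. Let $M\ge M'$ be the two largest of the ten numbers $I_e$, and let $m$ be the smallest. For every triple $C$ of the wire, \eqref{layer} gives
\[
\omega\ge s_C+m+2(M'-m)+(M-M')=M+(M'-m)+s_C .
\]
This proves the first claim. Since $I(a;b)+I(x;y)\le M+M'$, it also gives, for $e\in C$,
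\[
2\omega-I(a;b)-I(x;y)\ge M-m+s_C\ge I_e-J_C .
\]
By \eqref{small}, this is the second claim.

The third claim is the double Markov argument of \cite{ck}. By the second claim, the three conditional informations in $abx$ vanish. Hence the conditional laws of $x$ given $a$, given $b$, and given $ab$ coincide almost surely. Let $W$ be this random law. It is a function of $a$ and of $b$, so $H(W)\le I(a;b)$. On the other hand, $I(a;b\mid x)=0$ and $I(a;x\mid W)=0$, so $I(a;b)\le I(a;x)=I(W;x)\le H(W)$.
\end{proof}

\subsection{Under the gluing of a gate}

\begin{defn}[Gate]
Take a nonempty set of ports of a complex $L$. List them as $(A_j;B_j)$, $j=1,\dots,m$, with each port occurring three times, and read indices modulo $m$. The \emph{gate} on these ports has new variables $x_j,y_j,z_j,z'_j,p_j$, and is the union of
\begin{itemize}
\item the triangulated polygon $P$ with triangles $p_1p_jp_{j+1}$, for $2\le j\le m-1$;
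\item for each $j$, a first wire on $(A_j,B_j,x_j,y_j,z_j)$;
\item for each $j$, a second wire on $(x_j,y_j,p_j,p_{j+1},z'_j)$.
\end{itemize}
\end{defn}

A gate has $O(m)$ maximal faces, each of size at most $\max_j|A_jB_j|+1$.

\begin{prop}\label{gate}
Let $K$ be the union of $L$ and a gate. For beliefs on $K$, set $u=\min_jI(A_j;B_j)$, and define the \emph{slack} $\eta$ by $F_K=F_L-u+\eta$.
\begin{enumerate}
\item The slack is nonnegative.
\item Suppose that $I(A_j;B_j)=u$. Then $|I(x_j;y_j)-u|\le\eta$ and $D(x_j)+D(y_j)+D(z_j)\le\eta$, and the three conditional informations in $x_jy_jz_j$ are at most $2\eta$. If moreover $\eta=0$, then $(A_j;B_j)$ has a common part.
\item If $\eta=0$ and the beliefs are uniform on $L$, then they are uniform on $K$.
\item Let $k$ divide $q$. Beliefs on $L$ for which all ports of the gate are $k$-clean extend to beliefs on $K$ with $u=\ln k$ and $\eta=0$.
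\end{enumerate}
\end{prop}

\begin{proof}
Write $\alpha_j=I(A_j;B_j)$, $\beta_j=I(x_j;y_j)$, $\gamma_j=I(p_j;p_{j+1})$ and $\Delta_j=D(x_j)+D(y_j)+D(z_j)+D(z'_j)$. Let $\omega_j$ and $\omega'_j$ be the values of $\omega$ on the first and second wires.

Glue the pieces in the order listed. The polygon is disjoint from $L$, and each first wire contributes \eqref{onewire}. Each second wire meets the preceding complex in the two disjoint edges $x_jy_j$ and $p_jp_{j+1}$. By \eqref{glue},
\begin{equation}\label{gateF}
F_K-F_L=F_P+\sum_i\bigl(\Delta_i+\omega_i+\omega'_i-\alpha_i-\beta_i-\gamma_i\bigr).
\end{equation}
For any $j$ with $\alpha_j=u$, this can be rearranged as
\begin{equation}\label{slack}
\begin{split}
\eta={}&\Bigl(F_P-\sum_{i\ne j}\gamma_i\Bigr)+\sum_i\Delta_i+(\omega_j-\beta_j)+(\omega'_j-\gamma_j)\\
&+\sum_{i\ne j}(\omega_i-\alpha_i)+\sum_{i\ne j}(\omega'_i-\beta_i).
\end{split}
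\end{equation}

\emph{Claim 1.} Enter $P$ through the side $p_jp_{j+1}$ and follow its dual tree. Match each triangle to the edge through which it is first entered. These edges are distinct, and none is another side of the polygon. Since $J_C\le I_e$ for $e\in C$, \eqref{loopF} gives $F_P\ge\sum_{i\ne j}\gamma_i$. The remaining terms of \eqref{slack} are nonnegative by Lemma~\ref{wire}.

\emph{Claim 2.} Equation \eqref{slack} gives $\Delta_j\le\eta$ and $\omega_j-\beta_j\le\eta$. Applying it at another occurrence of the same port gives $\omega_j-\alpha_j\le\eta$ and $\omega'_j-\beta_j\le\eta$. So $\alpha_j$ and $\beta_j$ both lie in $[\omega_j-\eta,\omega_j]$. The rest follows from Lemma~\ref{wire}.

\emph{Claim 3.} Here $\alpha_j=u=0$ for every $j$. The bounds just obtained give $\Delta_j=\omega_j=\beta_j=\omega'_j=\gamma_j=0$, and then $F_P=0$. Any $t$ triangles of $P$ cover at least $2t$ edges, so the beliefs on $P$ are uniform by Proposition~\ref{loops}. Thus every block of every wire is uniform. By Lemma~\ref{wire}, the blocks of each triple are independent.

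\emph{Claim 4.} Fix a map $\pi:[q]\to[k]$ with fibers of equal size. To \emph{draw variables over} $W\in[k]$ means to choose them uniformly in $\pi^{-1}(W)$, independently of each other and of everything else given $W$. On a first wire, start from the given law of $A_jB_j$, and draw $x_j,y_j,z_j$ over its common part. On the polygon, and on each second wire, draw all variables over one uniform $W$. These laws agree on the intersections used in the gluing.

In each piece, the blocks determine $W$ and are independent given $W$, so all $I_e$ and $J_C$ equal $\ln k$. Hence $\Delta_j=0$, $\omega_j=\omega'_j=\ln k$ and $F_P=(m-1)\ln k$. The right side of \eqref{gateF} is $-\ln k$.
\end{proof}

When several gates are attached to ports of $L$, each receives its own new variables. Their contributions $-u+\eta$ then add up, and Proposition~\ref{gate} applies to each.

\section{Encoding colorings, matroids and inequalities}

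\subsection{Colorings, with binary variables and width four}

\begin{prop}\label{color}
From a graph one can compute in polynomial time a complex of width four that is maxent-normal at $q=2$ if and only if the graph is not $3$-colorable.
\end{prop}

\begin{proof}
We use the two compactness lemmas of Appendix~\ref{app}. Take $\varepsilon_0$ from Lemma~\ref{round}, and $\kappa$ from Lemma~\ref{bits} with $\varepsilon=\varepsilon_0/2$. Fix an integer $N\ge2$ with $7/(N-1)<\kappa$ and $(\ln2)/N\le\varepsilon_0/2$. It does not depend on the graph.

Let the graph have $n\ge1$ vertices, and let $L$ consist of $N$ disjoint copies of its cone with apex block $h=h_1h_2$. In each copy, take the ports $(y;h)$ for all vertices $y$, and $(h_1;yy')$ and $(h_2;yy')$ for all edges $yy'$. Attach $Nn+1$ gates, each on all the ports of all the copies, to obtain $K$. Let $u\le\ln2$ be the least mutual information of a port. By \eqref{cone},
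\begin{equation}\label{colorF}
F_K=F_L-(Nn+1)u+\sum_{\text{gates}}\eta\ \ge\ \sum_{\text{copies}}D(h)+\sum_{\text{gates}}\eta-u .
\end{equation}

Suppose that the graph is $3$-colorable. Identify the colors with the three nonzero linear forms on $\mathbb{F}_2^2$. Let $h$ be uniform, and let each $y$ be the value of its color at $h$. Adjacent vertices determine $h$, so all ports are $2$-clean, and $F_L=Nn\ln2$. Proposition~\ref{gate}(4) gives beliefs with $F_K=-\ln2$.

Conversely, suppose that $F_K<0$. By \eqref{colorF}, $u>0$, some copy has $D(h)<u/N$, and some gate has $\eta<u/N$. Apply Proposition~\ref{gate}(2) to that gate at a minimizing index $j$. It gives $I(x_j;y_j)>u(N-1)/N$ and, in the notation of Lemma~\ref{bits},
\[
\Psi(x_j,y_j,z_j)\le7\eta<\tfrac{7}{N-1}\,I(x_j;y_j)<\kappa\,I(x_j;y_j).
\]
Hence $I(x_j;y_j)>\ln2-\varepsilon_0/2$, and $u\ge I(x_j;y_j)-\eta>\ln2-\varepsilon_0$.

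Now work in the copy with $D(h)<u/N\le\varepsilon_0$, and write bits as signs. Color each $y$ by an element $\chi\in\{h_1,h_2,h_1\cdot h_2\}$ that maximizes $|\mathbb{E}[y\chi]|$. This uses only the belief on $hy$. By Lemma~\ref{round}, adjacent vertices receive different colors.
\end{proof}

\subsection{Matroids, with width four}

The next lemma provides the beliefs needed in the two remaining constructions.

\begin{lem}\label{resample}
Take a regular system. For each nonempty $S$, draw $y_S$ uniformly among the points of $[q]$ that have the same value of $W_S$ as $h$, independently given $h$. Then each $y_S$ is uniform on $[q]$. The pair $(y_S;y_T)$ is $k_S$-clean for $S\subsetneq T$. The pair $(y_{T_1}\cdots y_{T_l};h)$ is $k_S$-clean for $S=T_1\cup\dots\cup T_l$.
\end{lem}

\begin{proof}
The variable $y_S$ has the same law as $h$. In both pairs, each side determines $W_S$, and the conditional law of the first side given the second depends only on $W_S$.
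\end{proof}

\begin{prop}\label{matroid}
From a reduced matroid one can compute a complex of width four that is maxent-normal at every $q$, and that is strictly maxent-normal at every $q$ if and only if the matroid is not entropic.
\end{prop}

\begin{proof}
Let the matroid have ground set $[n]$ and rank $r$. Take the cone, with a single variable $h$ as apex, over the complete graph on variables $y_S$, $\emptyset\ne S\subseteq[n]$. Let $L$ be the disjoint union of this cone and of triangles $a_tb_tc_t$, for $2\le t\le r$. We use the following ports, each with a type in $[r]$:
\[
\begin{array}{ll@{\qquad\qquad}ll}
(y_S;h)&\text{type }\rho(S),&(c_t;a_tb_t)&\text{type }t,\\
(y_S;y_T),\ S\subsetneq T&\text{type }\rho(S),&(c_t;a_t)&\text{type }t-1,\\
(y_Sy_T;h),\ S\ne T&\text{type }\rho(S\cup T),&(c_t;b_t)&\text{type }1.
\end{array}
\]
A gate of type $t$ is a gate on all ports of type $t$. To obtain $K$, attach one gate of type $\rho(S)$ for each $S$, and one more of type $t$ for each $t\ge2$. Let $u_t$ be the least mutual information of a port of type $t$. By \eqref{cone},
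\begin{equation}\label{matF}
\begin{split}
F_K={}&D(h)+\sum_SD(y_S)+\sum_S\bigl(I(y_S;h)-u_{\rho(S)}\bigr)+\sum_{\{S,T\}}I(y_S;y_T\mid h)\\
&+\sum_{t\ge2}\bigl(D(a_tb_t)+D(c_t)\bigr)+\sum_{t\ge2}\bigl(I(c_t;a_tb_t)-u_t\bigr)+\sum_{\text{gates}}\eta .
\end{split}
\end{equation}
Every term is nonnegative, so $K$ is maxent-normal at every $q$.

\emph{First part: a non-uniform zero gives a representation.}
Suppose that $F_K=0$, so that every term of \eqref{matF} vanishes. By Proposition~\ref{gate}(2), each port $(y_S;h)$ has a common part $Z_S$, of entropy $u_{\rho(S)}$. All the $Z_S$ are functions of $h$, so they have a joint distribution.

On the face $hy_Sy_T$, the variables $y_S$ and $y_T$ are independent given $h$. Their conditional laws depend only on $Z_S$ and $Z_T$, which they respectively determine. Therefore
\[
I(y_S;y_T)=I(Z_S;Z_T),\qquad I(y_Sy_T;h)=H(Z_S,Z_T).
\]
For $S\subsetneq T$, the port $(y_S;y_T)$ gives $I(Z_S;Z_T)\ge H(Z_S)$, so $Z_S$ is a function of $Z_T$. The port $(y_Sy_T;h)$ gives $H(Z_S,Z_T)\ge H(Z_{S\cup T})$, so $(Z_S,Z_T)$ and $Z_{S\cup T}$ determine each other. Setting $W_i=Z_{\{i\}}$, we obtain $H(W_S)=u_{\rho(S)}$ by induction on $|S|$.

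Subadditivity on an independent set of size $t$ gives $u_t\le tu_1$. Since $a_t$ and $b_t$ are independent,
\[
u_t=I(c_t;a_tb_t)\ge I(c_t;a_t)+I(c_t;b_t)\ge u_{t-1}+u_1 .
\]
Thus $u_t=tu_1$. If $u_1>0$, the matroid is entropic. If $u_1=0$, then \eqref{matF} shows that the beliefs are uniform on $L$, and by Proposition~\ref{gate}(3) they are uniform on $K$.

\emph{Second part: a representation gives a non-uniform zero.}
Take the regular system of Lemma~\ref{matus}, so that $q=k^r$, and use Lemma~\ref{resample} on the cone. On the triangles, identify $[q]$ with $[k]^r$ and let $c_t$ be uniform. Let $a_t$ copy the first $t-1$ coordinates of $c_t$, let $b_t$ copy coordinate $t$, and fill their other coordinates independently and uniformly. Every port of type $t$ is then $k^t$-clean. After the extension of Proposition~\ref{gate}(4), all terms of \eqref{matF} vanish. The beliefs are not uniform, because $u_1=\ln k>0$.
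\end{proof}

\subsection{Information inequalities}

\begin{prop}\label{ineq}
From a nonzero integer vector $\lambda$ one can compute a complex that is maxent-normal at every $q$ if and only if $\lambda$ is valid.
\end{prop}

\begin{proof}
Let $\Sigma$ be the set of variables $h$ and $y_S$, $\emptyset\ne S\subseteq[n]$. Write $v_i=y_{\{i\}}$, and let $v_S$ be the block $\{v_i:i\in S\}$. Set $N=(n+1)\|\lambda\|_1$, and let $L$ consist of $N$ disjoint copies of the full simplex on $\Sigma$.

In each copy, the ports $(y_S;h)$ and $(v_S;h)$ have type $S$. For $i\in S$ and $|S|\ge2$, the port $(v_i;y_S)$ has type $\{i\}$. To obtain $K$, attach $N-\lambda_S\ge1$ gates for each $S$, each on all ports of type $S$ in all copies. Let $u_S$ be the least mutual information of such a port, and for each copy set $\delta=D(\Sigma)-\sum_Su_S$. Then
\begin{equation}\label{ineqF}
F_K=\sum_{\text{copies}}\delta+\sum_S\lambda_Su_S+\sum_{\text{gates}}\eta .
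\end{equation}

\emph{First part: $\lambda$ is not valid.}
Take a regular system that violates $\lambda$, by Proposition~\ref{cy}, and use Lemma~\ref{resample} in each copy. The ports of type $S$ are $k_S$-clean, and $D(\Sigma)=\sum_S\ln k_S$, so $\delta=0$. Proposition~\ref{gate}(4) gives beliefs with $F_K=\sum_S\lambda_SH(W_S)<0$.

\emph{Second part: $\lambda$ is valid.}
Take any beliefs, and work in the copy with the smallest $\delta$. Its variables have a joint distribution. Let $\theta=\sum_SH(y_S\mid h)-H(\Sigma\setminus h\mid h)\ge0$. The chain rule gives $D(\Sigma)=D(h)+\sum_S(D(y_S)+I(y_S;h))+\theta$. Hence
\begin{equation}\label{delta}
\delta\ge\theta+\sum_S\bigl(I(y_S;h)-u_S\bigr),
\end{equation}
where all terms on the right are nonnegative. For disjoint $Y,Y'\subseteq\Sigma\setminus h$, subadditivity gives
\begin{equation}\label{near}
H(Y\mid hY')\ge H(Y\mid\Sigma\setminus Y)\ge\sum_{y\in Y}H(y\mid h)-\theta .
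\end{equation}
For $|S|\ge2$, we deduce that
\begin{align*}
I(v_S;h)&\le I(y_S;h)+H(v_S\mid y_S)-H(v_S\mid hy_S)\\
&\le I(y_S;h)+\sum_{i\in S}\bigl(I(v_i;h)-I(v_i;y_S)\bigr)+\theta\ \le\ u_S+\delta .
\end{align*}
The last step uses $I(v_i;y_S)\ge u_{\{i\}}$ and \eqref{delta}. For $|S|=1$, the same bound follows directly from \eqref{delta}. So $I(v_S;h)-u_S$ lies in $[0,\delta]$. By \eqref{near}, $H(v_S\mid h)-\sum_{i\in S}H(v_i\mid h)$ lies in $[-\delta,0]$. Adding these two quantities gives
\[
\Bigl|H(v_S)-\sum_{i\in S}H(v_i\mid h)-u_S\Bigr|\le\delta .
\]
Equation \eqref{near} also gives $H(v_i\mid v_{[n]\setminus i})\ge H(v_i\mid h)-\delta$. By Proposition~\ref{chan},
\[
\sum_S\lambda_Su_S\ge\sum_S\lambda_SH(v_S)-\sum_ir_iH(v_i\mid h)-\|\lambda\|_1\delta
\ge-\Bigl(\sum_ir_i+\|\lambda\|_1\Bigr)\delta\ge-N\delta .
\]
The first sum in \eqref{ineqF} is at least $N\delta$, so $F_K\ge0$.
\end{proof}

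\section{The main result: recognizing maxent-normal approximations}

\begin{thm}\label{main}
\leavevmode
\begin{enumerate}
\item Let $q\ge2$. A loop graph is maxent-normal at $q$ if and only if each loop can be assigned one of its edges, with no edge used twice. It is strictly maxent-normal at $q$ if and only if any $t\ge1$ loops cover at least $t+1$ edges. Both conditions can be tested in polynomial time. The same holds for complexes of width at most three, with triangles as loops.
\item For complexes of width four, deciding maxent-normality at $q=2$ is coNP-hard.
\item No algorithm decides whether a complex of width four is strictly maxent-normal at every $q$, even if it is promised to be maxent-normal at every $q$.
\item No algorithm decides whether a complex is maxent-normal at every $q$.
\end{enumerate}
\end{thm}

\begin{proof}
The condition $\ell(G)\le|G|$ for all $G$ says that any $t$ loops cover at least $t$ edges. By Hall's theorem, this is equivalent to the existence of the assignment. The condition $\ell(G)<|G|$ for all nonempty $G$ says that any $t\ge1$ loops cover at least $t+1$ edges. Equivalently, an assignment still exists after any one edge is forbidden. The first claim therefore follows from Proposition~\ref{loops} and bipartite matching.

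The second claim follows from Proposition~\ref{color} and the NP-hardness of $3$-coloring \cite{gjs}. The third follows from Propositions~\ref{ky} and~\ref{matroid}, and the fourth from Propositions~\ref{iip} and~\ref{ineq}.
\end{proof}

Only the fourth claim uses the recent preprints \cite{iip1,iip2}. Its complexes have unbounded width, and we do not determine whether it also holds at width four.

\begin{cor}
The complexes that are maxent-normal at every $q$ are not recursively enumerable. Hence no sound system of algorithmically checkable certificates, such as a finite set of reduction rules, certifies all of them.
\end{cor}

\begin{proof}
The beliefs form a rational polytope on which $F_K$ is continuous. So a failure of maxent-normality is witnessed by some $q$ and rational beliefs with $F_K<0$, and this inequality can be verified. If the maxent-normal complexes could also be enumerated, the property would be decidable.
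\end{proof}

\begin{rem}
In a biregular bipartite graph with positive degrees, the smaller side can be matched into the larger. So the family of all triples of $n\ge3$ variables is maxent-normal exactly for $n\le5$. For $n\ge5$, Proposition~\ref{loops} shows that its maximal Kikuchi entropy is $\bigl(n-\binom n2+\binom n3\bigr)\ln q$. Likewise, the plaquettes of a periodic $d$-dimensional cubic lattice are maxent-normal exactly for $d\le3$. Every triangulated closed surface is strictly maxent-normal, since $t$ triangles cover at least $3t/2$ edges, although it is singular by Theorem 8 of \cite{wmt}.
\end{rem}

\begin{rem}
Add one new variable $w$ to every cluster of $K$. By Proposition~\ref{faces}, the new free energy is $D(w)$ plus the average of $F_K$ over the beliefs conditioned on $w$. Both forms of maxent-normality are therefore unchanged, while the new poset has a least element. So claims 2--4 hold, with width five in place of four, even for contractible posets whose counting numbers sum to one, which is the other design criterion of \cite{yfw}.
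\end{rem}

\begin{thebibliography}{99}
\bibitem{chan} T.~H. Chan. Balanced information inequalities. \emph{IEEE Trans. Inf. Theory}, 49(12):3261--3267, 2003.
\bibitem{cy} T.~H. Chan and R.~W. Yeung. On a relation between information inequalities and group theory. \emph{IEEE Trans. Inf. Theory}, 48(7):1992--1995, 2002.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Second edition, Cambridge University Press, 2011.
\bibitem{gjs} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1(3):237--267, 1976.
\bibitem{gw} A.~E. Gelfand and M.~Welling. Generalized belief propagation on tree robust structured region graphs. In \emph{UAI}, 2012. arXiv:1210.4857.
\bibitem{heskes} T.~Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. \emph{J. Artif. Intell. Res.}, 26:153--190, 2006.
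\bibitem{kikuchi} R.~Kikuchi. A theory of cooperative phenomena. \emph{Phys. Rev.}, 81:988--1003, 1951.
\bibitem{ky} L.~K\"uhne and G.~Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.
\bibitem{lnf} P.~Lin, M.~Neil, and N.~Fenton. Improved high dimensional discrete Bayesian network inference using triplet region construction. \emph{J. Artif. Intell. Res.}, 69:231--295, 2020.
\bibitem{lw} P.-L. Loh and A.~Wibisono. Concavity of reweighted Kikuchi approximation. In \emph{NIPS}, 2014. arXiv:1410.7098.
\bibitem{matus} F.~Mat\'u\v{s}. Matroid representations by partitions. \emph{Discrete Math.}, 203:169--194, 1999.
\bibitem{pa} P.~Pakzad and V.~Anantharam. Estimation and marginalization using the Kikuchi approximation methods. \emph{Neural Comput.}, 17(8):1836--1873, 2005.
\bibitem{rota} G.-C. Rota. On the foundations of combinatorial theory I. Theory of M\"obius functions. \emph{Z. Wahrscheinlichkeitstheorie}, 2:340--368, 1964.
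\bibitem{spb} G.~Sergeant-Perthuis and L.~Boitel. Minima and critical points of the Bethe free energy are invariant under deformation retractions of factor graphs. arXiv preprint, October 2025.
\bibitem{wmt} M.~Welling, T.~P. Minka, and Y.~W. Teh. Structured region graphs: morphing EP into GBP. In \emph{UAI}, 2005. arXiv:1207.1426.
\bibitem{yfw} J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Trans. Inf. Theory}, 51(7):2282--2312, 2005.
\bibitem{iip1} Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.
\bibitem{iip2} Diophantus strikes back: undecidability of bag containment. arXiv:2612.33121, 2026.
\end{thebibliography}

\appendix

\section{Two compactness lemmas for binary variables}\label{app}

In this appendix, $q=2$ and all variables take values in $\{-1,1\}$.

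\begin{lem}\label{bits}
Let
\[
\Psi(x,y,z)=D(x)+D(y)+D(z)+I(x;y\mid z)+I(x;z\mid y)+I(y;z\mid x).
\]
For every $\varepsilon>0$ there is $\kappa>0$ such that $I(x;y)\le\ln2-\varepsilon$ implies $\Psi\ge\kappa I(x;y)$.
\end{lem}

\begin{proof}
For nonempty $S\subseteq\{x,y,z\}$, let $m_S$ be the expectation of the product of the variables in $S$. These seven moments are coordinates on the set of laws.

Suppose that $\Psi=0$. The three variables are then uniform, and conditional independence makes each of $m_{xy},m_{xz},m_{yz}$ the product of the other two. So either all three have absolute value one, or all three vanish. In the first case, $I(x;y)=\ln2$. In the second, the variables are both pairwise and conditionally independent, so their joint law is uniform. Thus the uniform law is the only possible zero of $\Psi$ on the compact set $\{I(x;y)\le\ln2-\varepsilon\}$.

Near the uniform law, $D(T)=\frac12\sum_{\emptyset\ne S\subseteq T}m_S^2+O(\|m\|^3)$. Hence
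\[
I(x;y)=\tfrac12m_{xy}^2+O(\|m\|^3),\qquad I(x;y\mid z)=\tfrac12\bigl(m_{xy}^2+m_{xyz}^2\bigr)+O(\|m\|^3),
\]
and $\Psi\ge\frac12\|m\|^2-O(\|m\|^3)$. So $\Psi\ge\frac12I(x;y)$ on an open neighborhood of the uniform law. On the rest of the compact set, $\Psi$ has a positive lower bound, while $I(x;y)\le\ln2$.
\end{proof}

\begin{lem}\label{round}
There is $\varepsilon_0>0$ with the following property. Let $h=(h_1,h_2)$ satisfy $D(h)\le\varepsilon_0$, and suppose that $I(y;h)$, $I(y';h)$, $I(h_1;yy')$ and $I(h_2;yy')$ are all at least $\ln2-\varepsilon_0$. Then no $\chi\in\{h_1,h_2,h_1\cdot h_2\}$ maximizes both $|\mathbb{E}[y\chi]|$ and $|\mathbb{E}[y'\chi]|$.
\end{lem}

\begin{proof}
Having a common maximizer is a closed condition on the law of $(h,y,y')$. If the lemma failed, compactness would give a law with a common maximizer that satisfies the hypotheses with $\varepsilon_0=0$. Under this law, $h$ is uniform and $y,y'$ are balanced functions of $h$. The six balanced functions of two signs are $\pm h_1$, $\pm h_2$ and $\pm h_1\cdot h_2$, so a common maximizer forces $y'=y$ or $y'=-y$. But $(y,y')$ determines $h$, which takes four values, a contradiction.
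\end{proof}

\end{document}
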